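# Testing Selective Influences from Samples: Fewer Trials Than Cells, but Barely Fewer in 3 × 3 Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many trials does it take to decide whether each of several interdependent random outputs is influenced only by its own input? Consider a fixed finite design with $n$ outputs, each having $m$ values, so that the joint distribution at a treatment has $m^n$ cells. A sample-level test must distinguish selective influences from every system at total variation distance at least $\varepsilon$ from them. We prove that for every design and every fixed $\varepsilon>0$, this can be done with $o(m^n)$ independent trials per treatment, too few to estimate the distributions. The proof is nonconstructive and gives no rate. We then prove that the saving can be smaller than any iterated logarithm. Let the design be completely crossed, with two factors having at least three values each. Then for every $k\ge1$, every $\varepsilon\le10^{-3(k+3)}$, and all large $m$, more than $m^n/\log^{(k)}m$ trials are needed, where $\log^{(k)}$ is the $k$-fold logarithm. This holds even if marginal selectivity is known in advance. Both results apply to the equivalent problem of testing Bell locality.

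## 1. Introduction

The subject of this paper is the amount of data needed to test a diagram of selective influences,

$$
\boxed{\begin{array}{ccc}\alpha_1&\ldots&\alpha_n\\ \downarrow&&\downarrow\\ A_1&\ldots&A_n\end{array}}\tag{1}
$$

Here $\alpha_1,\ldots,\alpha_n$ are experimental factors and $A_1,\ldots,A_n$ are random outputs with $m$ possible values each. The diagram asserts that every output is a function of its own factor and of a common source of randomness that no factor affects.

Dzhafarov and Kujala (2011) showed that if the joint distributions of the outputs are known, then (1) is decided by a linear program, their Linear Feasibility Test. They outlined how to apply it to data by means of confidence regions, and they left statistical power as an open problem. The problem is most pressing when $m$ is large. Continuous outputs, such as response times, must be discretized, and some violations of (1) appear only at a fine discretization.

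One can always estimate the distributions first and test afterwards. For a fixed design this takes $O(m^n/\varepsilon^2)$ trials per treatment, where $\varepsilon$ is the size of the violation to be detected. Two questions arise. Can one decide (1) without estimating the distributions? If so, how much is saved?

We show that the answer to the first question is yes, for every fixed design and every fixed $\varepsilon>0$. But already in a $3\times3$ design the factor saved is less than $\log\log m$ at one constant value of $\varepsilon$, less than $\log\log\log m$ at a smaller constant value, and so on.

### 1.1. An illustration: Unseen cells in a 2 × 2 design

Let two outputs take values in $\{1,\ldots,m-1,*\}$. Let $\lambda$ be an unknown distribution on $\{1,\ldots,m-1\}^2$, and let $U$ be the uniform one. We mix two systems, with weights $q$ and $1-q$.

- In the first, both outputs are uniform on $\{1,\ldots,m-1\}$. They are equal at the treatments $(1,1),(1,2),(2,1)$ and independent at $(2,2)$.
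- In the second, a pair is drawn from $\lambda$. Each output reports its coordinate if its factor is at level 1, and reports $*$ otherwise.

In the mixture $P$, the distribution of each output depends only on its own factor. Suppose that the outputs at all four factor levels can be jointly distributed. With probability $q$ the two level-2 variables are not stars. On this event they are distributed as $U$, and they are copies of the two level-1 variables. Hence $P_{11}\ge qU$. Conversely, if $P_{11}\ge qU$, a joint distribution is obtained by combining such an event with the remainder $P_{11}-qU$, accompanied by stars.

Off the diagonal, this condition says that $\lambda\ge\theta U$, where $\theta=q/(1-q)$. The argument is stable: if $P$ is within $\varepsilon$ of a selective system at every treatment, then $\sum(qU-P_{11})_+\le4\varepsilon$, one $\varepsilon$ being lost per treatment.

Aliakbarpour et al. (2019) proved that on $D$ points, for a suitable $\theta\in(0,1]$ and an absolute constant $\varepsilon_0>0$, distinguishing $\lambda\ge\theta U$ from $\sum(\theta U-\lambda)_+\ge\varepsilon_0$ requires $\Omega(D/\log D)$ observations. So for small $\varepsilon$ our problem requires $\Omega(m^2/\log m)$ trials. One might expect this to be the right order for all two-factor designs. Theorem 2.3 shows that it is not.

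### 1.2. History and related notions

The equivalence of (1) with the existence of a joint distribution is the Joint Distribution Criterion (Dzhafarov & Kujala, 2010). In physics the same criterion characterizes Bell locality (Fine, 1982). Statistical work on Bell tests, such as van Dam, Gill, and Grünwald (2005), studies the evidence per trial against locality for a fixed system. We know of no earlier study of how the worst-case number of trials grows with $m$.

For other problems on $D$ points this growth is well understood. Equality of two distributions can be tested with $O(D^{2/3})$ observations (Chan et al., 2014). Paninski (2004) proved nonconstructively that entropy can be estimated from $o(D)$ observations. At a fixed small accuracy, the order $D/\log D$ was then found to be exact for entropy, support size, and total variation distance (Valiant & Valiant, 2011; Jiao, Han, & Weissman, 2018; Wu & Yang, 2019).

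These quantities are sums over cells. The Linear Feasibility Test ties all cells together, with each cell entering a number of joint assignments that grows with $m$. Nearly linear lower bounds are known for related problems, such as estimating transport costs (Niles-Weed & Rigollet, 2022) and estimating matching size from sampled edges (Kapralov et al., 2020). Those bounds do not exceed the order $D/\log D$.

Our proofs borrow several ideas. For the upper bound, these are local algorithms for packing programs (Kuhn, Moscibroda, & Wattenhofer, 2006), the removal of correlations by revealing a few variables (Montanari, 2008; Raghavendra & Tan, 2012), and the separation of frequently and rarely used edges in stochastic matching (Behnezhad, Derakhshan, & Hajiaghayi, 2020). For the lower bound, they are the induced matchings of Fischer et al. (2002) and the polynomial method for collision problems (Aaronson & Shi, 2004; Zhandry, 2012). The new steps are the approximation of arbitrary flows by flows with short descriptions (Lemma A.2) and the recursive construction of Section 4.

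### Plan of the paper

Section 2 defines sample-level tests and states the two main theorems. Section 3 proves the upper bound from two lemmas, whose proofs are in the appendix. Section 4 proves the lower bound and can be read independently of Section 3.

## 2. Basic Notions

### 2.1. Systems and selective influences

We use the terminology of Dzhafarov and Kujala (2011). A *factor* is a finite set of *factor points*, and a *treatment* contains one point of each factor. A *design* is a nonempty set $T$ of treatments. It is *completely crossed* if it contains all of them. We write $[m]=\{1,\ldots,m\}$.

A *system* $P=(P_\phi)_{\phi\in T}$ assigns to each treatment a distribution of $(A_1,\ldots,A_n)$ on $[m]^n$. It is *marginally selective* if the distribution of any subset of the outputs depends only on the points of the corresponding factors.

A system is *selective* if there are jointly distributed random variables, one for each factor point, such that the variables indexed by any $\phi\in T$ have the distribution $P_\phi$. Such a family is called a *JDC-vector*. Any diagram of selective influences can be brought to the form (1) by redefining the factors and the design, so Theorem 2.2 below covers all diagrams.

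Put
$$d(P,Q)=\max_{\phi\in T}\ \tfrac12\sum_a|P_\phi(a)-Q_\phi(a)|.$$
For $0<\varepsilon\le1$, a system $P$ is *$\varepsilon$-far* if $d(P,Q)\ge\varepsilon$ for every selective $Q$.

### 2.2. Sample-level tests

**Definition 2.1.** A *sample-level test* is a possibly randomized decision based on $N$ independent trials at each treatment. Let $N^*(T,m,\varepsilon)$ be the least $N$ for which some test accepts every selective system, and rejects every $\varepsilon$-far system, with probability at least $2/3$. Define $N_0^*(T,m,\varepsilon)$ in the same way, except that only marginally selective $\varepsilon$-far systems have to be rejected.

Clearly $N_0^*\le N^*$.

**Theorem 2.2** (Fewer trials than cells). *For every design $T$ with $n$ factors and every $\varepsilon>0$,*
$$\lim_{m\to\infty}\frac{N^*(T,m,\varepsilon)}{m^n}=0.$$

**Theorem 2.3** (Iterated-logarithm lower bound). *Let $T$ be completely crossed, with $n\ge2$ factors, two of which have at least three points each. Let $k\ge1$ and $0<\varepsilon\le10^{-3(k+3)}$. Then, for all sufficiently large $m$,*
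$$N_0^*(T,m,\varepsilon)>\frac{m^n}{\log^{(k)}m}.$$

### 2.3. Flows

A *$t$-partite hypergraph* $G$ has disjoint vertex sets $V_1,\ldots,V_t$, and each of its edges contains exactly one vertex from each set. The *degree* of a vertex is the number of edges containing it. A *flow* $x$ assigns a nonnegative number to each edge. Its *size* and its *load* at a vertex $v$ are
$$|x|=\sum_e x_e,\qquad \ell_x(v)=\sum_{e\ni v}x_e.$$
For nonnegative vertex weights $w$, put
$$\nu_G(w)=\max\{|x|:\ell_x\le w\}.$$
Any flow can be *trimmed* to one with loads at most $w$ by reducing it at each overloaded vertex in turn. The size lost is at most $\sum_v(\ell_x(v)-w_v)_+$.

For a design with $t$ treatments, let the parts be $t$ copies of $[m]^n$, one per treatment. Every possible value of a JDC-vector selects one cell in each copy, and these cells form an edge. A system $P$ is a weighting of the vertices. The number $\nu_G(P)$ is known as its *local* or *noncontextual fraction* (Elitzur, Popescu, & Rohrlich, 1992; Abramsky, Barbosa, & Mansfield, 2017). We have

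$$
P\text{ selective}\ \Rightarrow\ \nu_G(P)=1,\qquad P\text{ is }\varepsilon\text{-far}\ \Rightarrow\ \nu_G(P)\le1-\varepsilon.\tag{2}
$$

For the second implication, normalize a nonzero optimal flow. This gives a selective $Q$ with $P_\phi\ge\nu_G(P)Q_\phi$ for all $\phi$, whence $d(P,Q)\le1-\nu_G(P)$.

## 3. Testing without Estimation

By (2), Theorem 2.2 is the case $D=m^n$, $a=1$ of the following statement.

**Theorem 3.1** (Flow Test). *For every $t\ge1$ and $\varepsilon,\delta>0$ there is a $D_0$ with the following property. Let $G$ be a $t$-partite hypergraph with $D\ge D_0$ vertices in each part, and let $a\in[0,1]$. Let $p$ consist of an unknown probability distribution on each part. Then some test based on $\lfloor\delta D\rfloor$ independent observations from each part distinguishes $\nu_G(p)\ge a$ from $\nu_G(p)\le a-\varepsilon$, with both error probabilities at most $1/3$.*

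The proof examines a hypothetical sequence of counterexamples with $D\to\infty$. To avoid repeated passages to subsequences, fix a nonprincipal ultrafilter on the set of these $D$. In this section and the appendix, limits and $o(\cdot)$ refer to this ultrafilter, and assertions are made for a set of $D$ belonging to it. Constants in $O(\cdot)$ depend neither on $D$ nor on chance. A quantity is $\Omega(D)$ if its ratio to $D$ has a positive limit.

A *splitting* replaces each vertex $v$ by $k_v\ge1$ clones, and each edge by all corresponding edges of clones. Given weights $w$, each clone of $v$ receives the weight $w_v/k_v$. Denote the resulting weights by $\tilde w$. Splitting does not change $\nu$. We write $w\wedge\Lambda$ for the coordinatewise minimum.

**Lemma 3.2** (Sparse certificates). *For each $D$, let $G$ be a $t$-partite hypergraph with $D$ vertices per part. Let $w$ be a random weighting with finitely many possible values and total weight $D$ in each part. For every $\zeta>0$ there are constants $\Lambda,\Delta$, and for each $D$*

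1. *an event $E$ of probability at least $e^{-o(D)}$,*
2. *a nonrandom splitting with at most $2tD$ clones, and*
3. *a nonrandom subhypergraph $G'$ of the split hypergraph, with degrees at most $\Delta$,*

*such that $\nu_{G'}(\tilde w\wedge\Lambda)\ge\nu_G(w)-\zeta D$ on $E$.*

**Lemma 3.3** (Local estimation). *For all positive $t,\Delta,\Lambda,\delta,\zeta$ there is a $c>0$ with the following property. For every $t$-partite hypergraph $G'$ with vertex set $V$ and degrees at most $\Delta$, there is a function $Y$ such that*
$$\Pr\big[\,|Y(Z)-\nu_{G'}(w\wedge\Lambda)|>\zeta|V|\,\big]\le2e^{-c|V|}$$
*for every $w\ge0$, where the $Z_v$ are independent Poisson variables with means $\delta w_v$.*

The first lemma supplies a certificate that works on a subexponentially small part of any prior distribution. The second verifies the certificate with an exponentially small error. The difference between these two rates proves the theorem.

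*Proof of Theorem 3.1.* Suppose that no test exists for some sequence of pairs $(G,a)$ with $D\to\infty$. Write $\mathbb P_p$ for the distribution of the data.

The set of possible data is finite. By the minimax theorem, the least sum of the two maximal error probabilities equals one minus the total variation distance between the convex hulls of the two families $\{\mathbb P_p\}$ (Le Cam, 1986). Hence there are finitely supported priors $\pi$ on $\{\nu_G\ge a\}$ and $\pi'$ on $\{\nu_G\le a-\varepsilon\}$ whose mixtures satisfy
$$\sum\min(\mathbb P_\pi,\mathbb P_{\pi'})\ge\tfrac13.$$

Let $B$ be the set of data at which $\mathbb P_\pi\le6\mathbb P_{\pi'}$. Its complement contributes at most $1/6$ to this sum, so $\mathbb P_\pi(B)\ge1/6$. Consequently, the set of $p$ with $\mathbb P_p(B)\ge1/12$ has $\pi$-probability at least $1/12$.

Condition $\pi$ on this set, and apply Lemma 3.2 to $w=Dp$ with $\zeta=\varepsilon/5$. We obtain a splitting, a hypergraph $G'$, and a set $E$ with $\pi(E)\ge e^{-o(D)}$. Every $p\in E$ satisfies
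$$\mathbb P_p(B)\ge\tfrac1{12},\qquad \nu_{G'}(\tilde w\wedge\Lambda)\ge(a-\zeta)D.$$

Consider the following procedure. From each part take a Poisson number of observations with mean $\delta D/2$. Reject if too few are available, which has exponentially small probability. Assign each observation to a uniformly chosen clone. Up to that exceptional event, the resulting counts are independent Poisson variables with means $\delta\tilde w_v/2$. Use Lemma 3.3 to estimate $\nu_{G'}(\tilde w\wedge\Lambda)$ within $\zeta D$, and accept if the estimate is at least $(a-\varepsilon/2)D$.

Every $p\in E$ is accepted with probability $1-o(1)$, uniformly in $p$. On the other hand, $\nu_{G'}(\tilde w\wedge\Lambda)\le D\nu_G(p)$ for all $p$. So every $p$ in the support of $\pi'$ is accepted with probability at most $e^{-c'D}$, for a constant $c'>0$. Therefore
$$
e^{-o(D)}\big(\tfrac1{12}-o(1)\big)\le\mathbb P_\pi(B\text{ and accept})\le6\,\mathbb P_{\pi'}(\text{accept})\le6e^{-c'D},
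$$
a contradiction. ∎

**Corollary 3.4.** *For a fixed design and a fixed $\varepsilon>0$, the noncontextual fraction can be estimated within $\varepsilon$, with probability at least $2/3$, from $o(m^n)$ trials per treatment.*

*Proof.* Apply Theorem 3.1 with gap $\varepsilon/2$ at each point of a grid of spacing $\varepsilon/2$ in $[0,1]$. Repeat each test a constant number of times and take majorities. Report the largest accepted grid point. ∎

## 4. Hidden Violations

We construct a network in which one bit is encoded by many bits, each of these by many more, and so on. The top bit determines how much can flow through the network. Each layer of encoding reduces this flow only by a constant factor. But it replaces the probability $\tau$ that a bit shows in the data by a probability almost exponentially small in $1/\tau$.

In this section limits have their ordinary meaning, with $m\to\infty$ and $T,k$ fixed.

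### 4.1. Two ingredients

Given a distribution $\mu$ on $[K]$, generate *symbols* $\sigma_1,\ldots,\sigma_K$ as follows. Draw $r$ from $\mu$, choose a uniformly random $r$-element set $J\subset[K]$, and draw the symbols independently and uniformly from $J$.

**Lemma 4.1.** *Let $L,R\ge2$ be integers and $K=RL^7$. There are distributions $\mu_0,\mu_1$ such that $\mu_0$ is supported on $r\le K/R$, $\mu_1(K)\ge2/5$, and any $L$ of the symbols have the same joint distribution under $\mu_0$ and $\mu_1$.*

*Proof.* Given $r$, a particular $L$-tuple with $s$ distinct entries has probability
$$\frac{r(r-1)\cdots(r-s+1)}{K(K-1)\cdots(K-s+1)}\,r^{-L}.$$
This is a polynomial of degree at most $L-1$ in $y=1/r-1/K$.

For $j\in[L]$ put $r_j=\lfloor L^7/j^5\rfloor$ and $y_j=1/r_j-1/K>0$. For $i<j$,
$$y_j/y_i\ge r_i/r_j\ge(j/i)^5(1-L^{-2})\ge(j/i)^4.$$
Lagrange interpolation gives $f(0)=\sum_j\lambda_jf(y_j)$ for all polynomials $f$ of degree at most $L-1$, where
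$$
|\lambda_j|=\prod_{i\ne j}\Big|1-\frac{y_j}{y_i}\Big|^{-1}\le\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|^{-1}\prod_{i\ne j}\Big(1+\frac{j^2}{i^2}\Big)^{-1}.
$$
The first product on the right equals $2(L!)^2/\big((L-j)!\,(L+j)!\big)\le2$, and the second is at most $2^{1-j}$. Thus $\sum|\lambda_j|\le4$. Since $\sum\lambda_j=1$, the sum $\lambda_+$ of the positive coefficients is at most $5/2$.

Let $\mu_0$ give mass $\lambda_j/\lambda_+$ to each $r_j$ with $\lambda_j>0$. Let $\mu_1$ give mass $1/\lambda_+$ to $K$ and mass $|\lambda_j|/\lambda_+$ to each $r_j$ with $\lambda_j<0$. The interpolation formula gives the required equality of distributions. ∎

The next lemma is a version of the construction of Fischer et al. (2002).

**Lemma 4.2.** *For every large $K$ there are an abelian group $\Gamma$ with $\log|\Gamma|=O(\log K\log\log K)$, elements $g_1,\ldots,g_K$, and subsets $X_1,\ldots,X_K$ of size $|\Gamma|/4$, such that $X_i+g_j$ and $X_i+g_i$ are disjoint whenever $i\ne j$.*

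*Proof.* For a suitable even $d=O(\log K)$, a random choice and Hoeffding's inequality give vectors $g_j\in\{-1,1\}^d$ with $|\langle g_i,g_j\rangle|\le d/2$ for $i\ne j$. Put $\Gamma=(\mathbb Z/2d\mathbb Z)^d$ and
$$X_i=\{z:\langle z,g_i\rangle\bmod 2d\in[0,d/2)\}.$$
The inner product with $g_i$ is uniformly distributed modulo $2d$, so $|X_i|=|\Gamma|/4$. It lies in $[d,3d/2)$ on $X_i+g_i$ and in $[-d/2,d)$ on $X_i+g_j$. These intervals are disjoint modulo $2d$. ∎

### 4.2. Networks

Fix a depth $h\ge1$, put $R=22\cdot800^h$, and let $L_1,\ldots,L_h$ be large integers. A *network* consists of nodes with capacities and of *rules*, each of which consumes one or two nodes and produces one.

A network of depth 0 is a single node of capacity $c_0=1$. It is called a *leaf* and is its own *root*.

To form a network of depth $i$, take $K=RL_i^7$ and the objects given by Lemmas 4.1 and 4.2. Take $b_i=2K|\Gamma|$ disjoint networks of depth $i-1$. Call their roots the *children*, and name them
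$$\mathrm{left}(s,z),\quad\mathrm{right}(s,z)\qquad(s\in[K],\ z\in\Gamma).$$
The children with the same $s$ form a *block*. Add $K$ *bins*, each of capacity $|\Gamma|c_{i-1}/4$, and a new root of capacity $c_i=K|\Gamma|c_{i-1}/4$. Add the rules
$$
\mathrm{left}(s,z)+\mathrm{right}(s,z+g_j)\to\text{bin }j\qquad(s,j\in[K],\ z\in X_j),
$$
$$\text{bin }j\to\text{root}\qquad(j\in[K]).$$

Let $M$ be the number of leaves of the network of depth $h$. This network has at most $2M$ nodes. Since $c_i=b_ic_{i-1}/8$, the roots of its subnetworks of depth $i\ge1$ have total capacity $8^{-i}M$, and so do their bins.

A *label* $b\in\{0,1\}$ at the root is passed down at random. Generate $J$ and $\sigma_1,\ldots,\sigma_K$ using $\mu_b$. In block $s$, give label 1 to the left children with $z\in X_{\sigma_s}$ and to the right children with $z\in X_{\sigma_s}+g_{\sigma_s}$. Give label 0 to the others. Continue independently below each child. By Lemma 4.2,

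$$
\text{a rule from block }s\text{ to bin }j\text{ has both children labeled 1}\iff j=\sigma_s.\tag{3}
$$

A *derivation* of a leaf is the leaf itself. A derivation of any other node is a rule producing it, together with derivations of the nodes that this rule consumes. No node occurs twice in a derivation.

A *plan* is a nonnegative weighting of the derivations of the root such that the weight passing through each leaf is at most its label, and the weight passing through any other node is at most its capacity. The *yield* of a plan is its total weight.

**Lemma 4.3.** *If the $L_i$ are sufficiently large and the root has label 1, the expected maximal yield is at least $800^{-h}M/5$.*

*Proof.* We show by induction that a network of depth $i$ with label 1 admits the yield $100^{-i}c_i$ with probability at least $1/5$. This is clear for $i=0$.

For $i\ge1$, we have $J=[K]$ with probability at least $2/5$. Condition on this event. The expected number of distinct symbols is at least $(1-e^{-1})K$. By the bounded differences inequality, at least $K/2$ distinct symbols occur with probability at least $3/4$. For each such symbol $j$, select one block carrying it, together with the rules from that block to bin $j$.

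This gives at least $K|\Gamma|/8$ rules. They have pairwise disjoint children, all labeled 1. Call a rule good if both its children admit the yield $100^{-(i-1)}c_{i-1}$. The rules are good independently, each with probability at least $1/25$. So with probability at least $3/4$ there are at least $K|\Gamma|/400$ good rules.

Send $100^{-(i-1)}c_{i-1}$ through each good rule, by coupling the plans of its two children. All capacities are respected, and the yield is at least $100^{-i}c_i$. The overall probability is at least $\frac25\cdot\frac12$. Finally, $c_h=8^{-h}M$. ∎

**Lemma 4.4.** *Suppose that $L_0,\ldots,L_h$ satisfy $L_{i-1}\ge\log_2(2b_i)$ for $i\in[h]$. Reveal the label of each leaf independently with a probability $\tau\le2^{-L_0}$. Then the distributions of what is revealed under the two root labels are within total variation distance $2^{-L_h}$.*

*Proof.* Let $\tau_i$ be this distance at depth $i$, so that $\tau_0=\tau$. The two distributions below a child have a common component of mass $1-\tau_{i-1}$. We can therefore generate all observations by selecting each child independently with probability $\tau_{i-1}$ and consulting the labels of the selected children only.

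If at most $L_i$ children are selected, their labels are functions of at most $L_i$ symbols. By Lemma 4.1, their distribution does not depend on the root label. Hence, inductively,
$$\tau_i\le(b_i\tau_{i-1})^{L_i}\le2^{-L_i}.\qquad∎$$

We now choose the parameters from the top down:
$$L_h=\lceil(n+1)\log_2m\rceil,\qquad L_{i-1}=\lceil\log_2(2b_i)\rceil.$$
All $L_i$ tend to infinity, and $L_{i-1}\le(\log L_i)^2$ for large $m$ by Lemma 4.2. Thus $L_0=O\big((\log^{(h+1)}m)^2\big)=o(\log^{(h)}m)$, and

$$
2^{L_0}=(\log^{(h-1)}m)^{o(1)}.\tag{4}
$$

The numbers of nodes and rules are $m^{o(1)}$. So is the number of derivations, since each uses fewer than $2^{h+1}$ rules.

We also need a nonrandom *reference plan* $\bar\pi$. Choose an optimal plan for each labeling of the leaves. Let $a_\theta$ be the expected weight it gives to the derivation $\theta$ when the root has label 1. Put $\bar\pi_\theta=a_\theta/2$ if $a_\theta\ge m^{-1/4}$, and $\bar\pi_\theta=0$ otherwise. This is a plan for the labeling $\mathbf 1$ of all leaves by 1. The discarded $a_\theta$ sum to $o(1)$, so by Lemma 4.3 its yield satisfies

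$$
|\bar\pi|\ge800^{-h}M/11\tag{5}
$$

for large $m$.

### 4.3. From networks to systems

We first turn the network into a 3-partite hypergraph, whose parts we call *colors*. Each node has a vertex called its *exit*. Each node other than a leaf also has an *entrance*. Entrances have color 3, exits of right children have color 2, and all other exits have color 1. Each color also contains one *blank* vertex.

There are four kinds of edges, with blanks filling the unused colors:

- a *rule edge* contains the exits of the nodes a rule consumes and the entrance of the node it produces;
- an *idle edge* contains the entrance and the exit of one node;
- a *waste edge* contains a single exit;
- the *blank edge* contains only blanks.

Let $\pi$ be a plan for the leaf labels $y$, and let $f_u$ be the weight it passes through the node $u$. Define a flow $F(\pi,y)$ as follows. A rule edge receives the weight of the derivations using that rule. The idle edge of $u$ receives the capacity of $u$ minus $f_u$. The waste edge of a leaf $u$ receives $y_u-f_u$, that of the top root receives the yield, and the other waste edges receive 0. These amounts total at most $2M/7+M+M/8<2M$. The blank edge receives what is needed to make the size $2M$.

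The load of $F(\pi,y)$ is $y_u$ at the exit of a leaf $u$. At the entrance and exit of any other node it equals the capacity. The loads therefore do not depend on $\pi$, and we denote them by $w(y)$.

Let $F_0(y)$ be the flow that gives $y_u$ to the waste edge of each leaf $u$ and is completed to size $2M$ by the blank edge. Denote its loads by $w_0(y)$. The flow $F$ is affine in $\pi$, and

$$
F(\pi,y)+F_0(\mathbf 1)=F(\pi,\mathbf 1)+F_0(y).\tag{6}
$$

Now arrange copies of the network in an array. With $m'=\lfloor m/(3M)\rfloor$, the *rows* are the tuples
$$\rho=(\rho_1,\rho_3,\ldots,\rho_n)\in[m']\times[m]^{n-2},$$
and the *columns* are $\kappa=0,\ldots,m-1$. Each position with $\kappa\ge1$ holds a copy with leaf labels $y^{\rho\kappa}$. The number $I$ of copies satisfies $IM\ge m^n/4$ for large $m$. Put
$$
w^{\rho\kappa}=w(y^{\rho\kappa})\quad(\kappa\ge1),\qquad w^{\rho0}=(m-1)\,w_0(\mathbf 1),
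$$
$$
X^\rho=(m-1)F(\bar\pi,\mathbf 1)+\sum_{\kappa\ge1}F_0(y^{\rho\kappa}).
$$
By (6), the loads of $X^\rho$ are $\sum_{\kappa\ge0}w^{\rho\kappa}$. The total size of the flows $X^\rho$ is $W=4IM$.

Let $\alpha_1,\alpha_2$ be the factors with at least three points. Their points beyond the third will act like the third, and the other factors will have no effect. Define a system $P$ as follows, for $\alpha_1$ at point $i$ and $\alpha_2$ at point $j$. Here $e_i$ is the vertex of color $i$ in the edge $e$.

| $j$ | Draw | With probability | $A_1$ | $A_2$ |
|---|---|---|---|---|
| 1 | $(\rho,\kappa,v)$, $v$ of color $i$ | $w^{\rho\kappa}(v)/W$ | $(\rho_1,v)$ | $\kappa$ |
| 2 | $(\rho,e)$ | $X^\rho(e)/W$ | $(\rho_1,e_i)$ | $\rho_1$ |
| 3 | $(\rho,e)$ | $X^\rho(e)/W$ | $(\rho_1,e_i)$ | $e$ |

In all cases $(A_3,\ldots,A_n)=(\rho_3,\ldots,\rho_n)$. For large $m$, each output has at most $m$ values at each factor point, and we code them by elements of $[m]$.

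This system is marginally selective. The distribution of $(A_1,A_3,\ldots,A_n)$ does not depend on $j$, by the formula for the loads of $X^\rho$. The distribution of $(A_2,\ldots,A_n)$ does not depend on $i$, because each $w^{\rho\kappa}$ has the same total in all three colors.

**Lemma 4.5.** *Give the same label to the roots of all copies, and pass it down independently in each. For large $m$:*

1. *If the label is 1, then $P$ is selective with probability $1-o(1)$.*
2. *If the label is 0, then $P$ is always $(800^{-h}/3000)$-far.*
3. *A trial at any treatment can be simulated by reading the label of one leaf, chosen uniformly among all $IM$ leaves.*

*Proof.* (1) A plan gives weight at most 1 to each derivation. Fix a row and a derivation $\theta$ with $\bar\pi_\theta>0$. By Hoeffding's inequality, the optimal plans in this row give $\theta$ total weight at least $(m-1)\bar\pi_\theta$, except with probability $e^{-\Omega(\sqrt m)}$. With probability $1-o(1)$ this holds for all rows and derivations.

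Decreasing the weights of a plan leaves it a plan. So there are plans $\pi^{\rho\kappa}$ for the labels $y^{\rho\kappa}$ with $\sum_{\kappa\ge1}\pi^{\rho\kappa}=(m-1)\bar\pi$ in every row. Put
$$x^{\rho\kappa}=F(\pi^{\rho\kappa},y^{\rho\kappa})\quad(\kappa\ge1),\qquad x^{\rho0}=(m-1)F_0(\mathbf 1).$$
These flows have the loads $w^{\rho\kappa}$, and $\sum_\kappa x^{\rho\kappa}=X^\rho$ by (6).

Draw $(\rho,\kappa,e)$ with probability $x^{\rho\kappa}(e)/W$. Assign $(\rho_1,e_i)$ to point $i$ of $\alpha_1$. Assign $\kappa,\rho_1,e$ to the three points of $\alpha_2$, and $\rho_l$ to every point of $\alpha_l$ for $l\ge3$. This is a JDC-vector for $P$.

(2) Let $Q$ be selective, and put $\eta=d(P,Q)$. In a JDC-vector for $Q$, consider the first three points of $\alpha_1$ and $\alpha_2$ and one point of every other factor. Read $\kappa,\rho_1,e$ from the variables of $\alpha_2$, and $\rho_3,\ldots,\rho_n$ from the remaining factors.

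Call an outcome consistent if these are valid codes and the variable at point $i$ of $\alpha_1$ is $(\rho_1,e_i)$ for $i=1,2,3$. Consistency is the conjunction of six conditions, one for each treatment $(i,j)$ with $j\in\{2,3\}$, and each holds surely under $P$. So it fails with probability at most $6\eta$. Define
$$x^{\rho\kappa}(e)=W\Pr[\text{consistent},\rho,\kappa,e].$$

For a node $u$ at a given position of the array, let $\mathrm{err}(u)$ be the sum of $|\ell_{x^{\rho\kappa}}-w^{\rho\kappa}|$ over its vertices. Let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the flows on the rule edges producing and consuming $u$. Comparing $P$ and $Q$ at the three treatments $(i,1)$, and at a treatment with $j=3$, gives

$$
\sum\mathrm{err}(u)\le3(2\eta+6\eta)W,\qquad\sum_{\rho,\kappa}\mathrm{in}(\text{top root})\ge I|\bar\pi|-7\eta W.\tag{7}
$$

The first sum runs over all nodes at all positions.

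If $u$ is not a leaf, its entrance and exit have equal weights and share the idle edge. Hence $\mathrm{out}(u)\le\mathrm{in}(u)+\mathrm{err}(u)$. Also, $\mathrm{out}(u)$ is at most the capacity of $u$ plus $\mathrm{err}(u)$. For a leaf labeled 0 we have $\mathrm{out}(u)\le\mathrm{err}(u)$.

Let $u$ be the root, labeled 0, of a subnetwork of depth $i\ge1$. Its set $J$ has at most $K/R$ elements, so the bins in $J$ have total capacity at most $c_i/R$. By (3), every rule producing a bin outside $J$ consumes a child labeled 0. Therefore
$$
\mathrm{in}(u)\le\frac{c_i}{R}+\sum_{\text{children }u'\text{ labeled }0}\mathrm{out}(u')+\sum_{\text{bins }u'}\mathrm{err}(u').
$$

Iterate this inequality down to the leaves. In each copy, $\mathrm{in}(\text{top root})$ is at most $M/R$ plus the sum of the errors in that copy. In column 0 all entrances have weight 0, so there it is at most the error of the top root. Combining this with (7) and $W=4IM$, we get
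$$|\bar\pi|-M/R\le124\,\eta M.$$
By (5) and the choice of $R$, the left side is at least $800^{-h}M/22$. Thus $\eta\ge800^{-h}/2728$.

(3) Consider the object drawn in the table at a given treatment. Changing one leaf label from 0 to 1 either has no effect or moves probability $1/W$ from a blank vertex (or blank edge) to that leaf's exit (or waste edge). These effects are additive, and the blank probabilities remain nonnegative when all labels are 1.

The distribution is therefore a fixed nonnegative measure plus, for each leaf that has an effect, an atom of mass $1/W$ whose position is determined by the label of that leaf. Choose a leaf uniformly. If it has an effect, use its atom with probability $IM/W=1/4$. In all other cases draw from the normalized fixed measure. ∎

### 4.4. The number of trials

*Proof of Theorem 2.3.* Take $h=k+1$, so that $\varepsilon\le800^{-h}/3000$. Suppose that a test succeeds with $N=\lfloor m^n/\log^{(k)}m\rfloor$ trials per treatment.

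Apply it to the random system of Lemma 4.5. It accepts with probability at least $2/3-o(1)$ when the root labels are 1, and with probability at most $1/3$ when they are 0.

Its data can be simulated by $|T|N$ uniform readings of leaves. A Poisson number of readings with mean $2|T|N$ is enough with probability $1-o(1)$. These readings reveal the leaves independently, each with probability at most
$$\frac{2|T|N}{IM}\le\frac{8|T|}{\log^{(k)}m}\le2^{-L_0},$$
where the last inequality holds for large $m$ by (4).

By Lemma 4.4 and the independence of the copies, the distributions of the readings under the two labels are within total variation distance $I\,2^{-L_h}\le1/m$. The two acceptance probabilities therefore differ by $o(1)$, a contradiction. ∎

**Remark 4.6.** Let $\varepsilon_m\to0$, however slowly. For the designs of Theorem 2.3, $N_0^*(T,m,\varepsilon_m)$ then eventually exceeds $m^n/\log^{(k)}m$ for every $k$. Yet by Theorem 2.2 it is $o(m^n)$ if $\varepsilon_m$ decreases slowly enough.

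## 5. Conclusion

For any fixed design and accuracy, selective influences can be tested, and the noncontextual fraction estimated, from data in which almost all cells are empty. In completely crossed designs with two factors of at least three points each, the advantage over estimating the distributions is smaller than any given iterated logarithm once the violation to be detected is a small enough constant. The logarithmic gain known for entropy, support size, and total variation distance is thus unavailable there. In the worst case, applying the Linear Feasibility Test to estimated distributions is nearly optimal in its dependence on $m$.

Both results are asymptotic, and they leave two gaps. First, the proof of Theorem 2.2 provides neither an explicit test nor a rate. We do not know whether, for each $\varepsilon$, some iterated logarithm is always saved. Second, the construction of Section 4 needs three points in each of two factors. For the $2\times2$ design and small fixed $\varepsilon$, we have shown only that the number of trials is $\Omega(m^2/\log m)$ and $o(m^2)$.

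## Appendix: SPARSE FLOWS AND LOCAL ESTIMATION

The conventions of Section 3 are in force. We use the following form of diagonalization. Suppose that $a_D(j)$ is bounded, has the limit $a(j)$ for each $j$, and $a(j)\to a$ as $j\to\infty$. Then there are $j_D\to\infty$ with $a_D(j_D)\to a$. Indeed, one can take the largest $j\le D$ with $|a_D(j)-a(j)|\le1/j$.

### Sparse flows

For each $D$, all random objects are defined on one finite probability space. A sequence of random objects is *coarse* if it takes at most $e^{o(D)}$ values. A finite tuple of coarse objects is coarse.

A random flow is *sparse* if its loads are $O(1)$ and it is supported on a coarse list of $O(D)$ edges. The values of the flow itself need not be coarse.

**Lemma A.1.** *Let $G$ be a coarse $t$-partite hypergraph with $O(D)$ vertices, and let $S$ be a random set of its vertices. Suppose that a random flow $x$ has loads at most 1, uses only edges contained in $S$, and satisfies $\mathrm E|x|=\Omega(D)$. Then some sparse flow has the same three properties.*

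*Proof.* We use induction on $t$. For $t=1$ there are only $O(D)$ edges, so $x$ is sparse. Let $t\ge2$.

*Case 1: there is a coarse list of $O(D)$ pairs of vertices such that the expected flow on edges containing a listed pair is $\Omega(D)$.*

We may assume that all listed pairs come from the same two parts. Only $O(D/\Delta)$ vertices belong to more than $\Delta$ listed pairs. For a large constant $\Delta$, we can delete the pairs at these vertices and retain an expected flow of $\Omega(D)$.

Replace the two parts by a single part whose vertices are the remaining pairs, and keep only the edges containing such a pair. Declare a pair to be in $S$ if both its vertices are. The induction hypothesis applies to this coarse $(t-1)$-partite hypergraph. The resulting sparse flow has loads at most $\Delta$ in $G$. Divide it by $\Delta$.

*Case 2: there is no such list.*

By numbering the vertices and adding isolated ones, we may take the vertex set $V$ to be nonrandom. Choose constants $c,C>0$ with $\mathrm E|x|\ge2cD$ and $|V|\le CD$. Put $\beta=c/(2C)$, and choose $\gamma>0$ with $\sqrt{C\gamma}<\beta^tc/4$.

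The *energy* of a coarse object $Y$ is
$$\lim\frac1D\,\mathrm E\sum_v\Pr[v\in S\mid Y]^2.$$
It is at most $C$ and does not decrease when $Y$ is refined. Choose a coarse $Y$ that determines $G$ and whose energy is within $\gamma$ of the supremum. Put
$$s_v=\Pr[v\in S\mid Y],\qquad\bar x=\mathrm E[x\mid Y].$$
Then $\ell_{\bar x}(v)\le s_v$.

For a fixed $\theta>0$, the pairs of vertices through which $\bar x$ sends at least $\theta$ form a coarse list of size $O(D)$. By assumption, the edges containing them carry an expected flow $o(D)$. By diagonalization this remains true for some $\theta=\theta_D\to0$. Delete these edges from $\bar x$, and call the result $y$. The flow $y$ is determined by $Y$, sends at most $\theta$ through any pair, and satisfies $\mathrm E|y|\ge cD$.

The edges containing a vertex with $s_v<\beta$ carry at most $\beta|V|$. Hence

$$
\mathrm E\sum_ey_e\prod_{v\in e}s_v\ge\beta^t(cD-\beta|V|)\ge\beta^tcD/2.\tag{8}
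$$

We next replace the product in (8) by the indicator of $e\subset S$. Write $S_v$ for the indicator of $v\in S$, and $e_j$ for the vertex of $e$ in part $j$. Telescoping gives

$$
\sum_ey_e\Big(\prod_{v\in e}S_v-\prod_{v\in e}s_v\Big)=\sum_v(S_v-s_v)u_v,\tag{9}
$$

where, for $v$ in part $i$,
$$u_v=\sum_{e\ni v}y_e\prod_{j<i}s_{e_j}\prod_{j>i}S_{e_j}\in[0,1].$$

The numbers $u_v$ can be approximated from a small part of $S$. Let $U$ contain each vertex independently with probability $\eta=\theta^{1/(4t)}$. Define $\hat u_v$ by multiplying the term of $e$ in $u_v$ by $\eta^{1-t}$ if $e\setminus\{v\}\subset U$, and by 0 otherwise.

Averaged over $U$, this estimate is unbiased. Two of its terms are independent unless their edges share a vertex other than $v$. For each $e\ni v$, the edges through $v$ that share another vertex with $e$ carry at most $t\theta$. So the variance is at most $\eta^{-2t}t\theta=t\sqrt\theta$.

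By Markov's inequality, for each value of $Y$ we can fix a set $U$ such that
$$|U|\le3\eta|V|,\qquad\mathrm E\Big[\sum_v(\hat u_v-u_v)^2\ \Big|\ Y\Big]\le3t\sqrt\theta\,|V|.$$
Truncate $\hat u_v$ to $[0,1]$, which does not increase the error. The object $Y'=(Y,S\cap U)$ is coarse and determines $\hat u$.

Put $s'_v=\Pr[v\in S\mid Y']$. By the choice of $Y$,
$$\mathrm E\sum_v(s'_v-s_v)^2=\mathrm E\sum_v\big((s'_v)^2-s_v^2\big)\le(\gamma+o(1))D.$$
By the Cauchy–Schwarz inequality, the expectation of (9) is therefore
$$\mathrm E\sum_v(S_v-s_v)\hat u_v+o(D)=\mathrm E\sum_v(s'_v-s_v)\hat u_v+o(D),$$
and its absolute value is at most $(\sqrt{C\gamma}+o(1))D$. Together with (8), this gives
$$\mathrm E\sum_{e\subset S}y_e=\Omega(D).$$

It remains to shorten the list of edges. Given $Y$, select each edge independently with probability $y_e$. Then discard the selected edges having a vertex that lies in more than $2t$ selected edges. Since $\ell_y\le1$, Markov's inequality shows that a selected edge survives with probability at least $1/2$.

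For each value of $Y$, fix a selection that maximizes the conditional expectation of the number of surviving edges contained in $S$. The survivors form a coarse list of $O(D)$ edges. Give flow $1/(2t)$ to each survivor contained in $S$. This flow has the required properties. ∎

Lemma A.1 gives no control over the constant in $\Omega(D)$. A separation argument turns it into an approximation with arbitrarily small loss.

**Lemma A.2.** *Let $G$ be a nonrandom $t$-partite hypergraph with $O(D)$ vertices, and let $x$ be a random flow with loads at most a constant $\Lambda$. For every $\zeta>0$ there is a sparse flow $x'$ with $\ell_{x'}\le\ell_x$ and $\mathrm E|x'|\ge\mathrm E|x|-\zeta D$.*

*Proof.* Consider sequences $f$ of random functions on the vertices for which $D^{-1}\mathrm E\sum_vf_v^2$ is bounded, and put
$$\langle f,g\rangle=\lim D^{-1}\mathrm E\sum_vf_vg_v.$$
Modulo sequences of norm zero, this is an ultraproduct of Hilbert spaces, and hence a complete Hilbert space (Heinrich, 1980). The loads of sparse flows form a convex cone in it. We claim that $\ell_x$ belongs to the closure of this cone.

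Otherwise there is an $f$ such that $\langle f,\ell_x\rangle>0$, while $\langle f,\ell_{x'}\rangle\le0$ for all sparse $x'$. With $f(e)=\sum_{v\in e}f_v$, the first inequality says that
$$\mathrm E\sum_ex_ef(e)=\Omega(D).$$

The edges having a vertex with $|f_v|>B$ carry an expected flow $O(D/B^2)$. Also $\mathrm E\sum_ex_ef(e)^2=O(D)$, because the loads are bounded. By the Cauchy–Schwarz inequality, these edges contribute $O(D/B)$ to the last display. Since $|x|=O(D)$, there are constants $B,b>0$ such that an expected flow $\Omega(D)$ lies on edges with $f(e)\ge b$ and $|f_v|\le B$ for all $v\in e$.

Round the values of $f$ down to multiples of $b/(2t)$. On these edges only finitely many patterns $(r_1,\ldots,r_t)$ of rounded values occur, and each has $\sum r_i\ge b/2$. One pattern carries an expected flow $\Omega(D)$. Let $S$ consist, in each part $i$, of the vertices with $f_v\ge r_i$. Every edge contained in $S$ has $f(e)\ge b/2$.

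Apply Lemma A.1 to the restriction of $x/\Lambda$ to the edges contained in $S$. It gives a sparse $x'$ with $\langle f,\ell_{x'}\rangle>0$. This contradiction proves the claim.

Since there are $O(D)$ vertices, the claim provides a sparse $x'$ with
$$\mathrm E\sum_v|\ell_{x'}(v)-\ell_x(v)|\le\zeta D/2.$$
The size of a flow is the sum of its loads divided by $t$, so $\mathrm E|x'|\ge\mathrm E|x|-\zeta D/2$. Trimming $x'$ to the loads $\ell_x$ loses at most another $\zeta D/2$ in expectation. ∎

*Proof of Lemma 3.2.* Let $a(j)$ be the limit of $D^{-1}\mathrm E\sum_{v:\,w_v>j}w_v$. These numbers decrease to some $a\ge0$. Choose an integer $\Lambda\ge1$ with $a(\Lambda)-a<\zeta/4$. By diagonalization there are $\Lambda_D\to\infty$ such that the *intermediate* vertices, those with $\Lambda<w_v\le\Lambda_D$, have expected total weight at most $\zeta D/4$. With probability at least $1/2$, their total weight is at most $\zeta D/2$.

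Split each vertex with $w_v>\Lambda_D$ into $\lceil w_v\rceil$ clones, and leave the others unsplit. There are at most $2tD$ clones. The number of possible splittings is at most
$$\sum_{j\le tD/\Lambda_D}\binom{tD}{j}\binom{2tD}{j}=e^{o(D)}.$$
So there is an event of probability at least $e^{-o(D)}$ on which the splitting is fixed and the intermediate weight is at most $\zeta D/2$. Condition on this event.

Take an optimal flow for $w$, delete the edges through intermediate vertices, and divide the rest equally among clones. The resulting flow $x$ has loads at most $\tilde w\wedge\Lambda$ and size at least $\nu_G(w)-\zeta D/2$.

Apply Lemma A.2 with $\zeta/8$ in place of $\zeta$. Only $O(D/\Delta)$ vertices lie in more than $\Delta$ edges of the resulting coarse list. For a large constant $\Delta$, deleting the edges at these vertices loses at most another $\zeta D/8$.

The total loss relative to $|x|$ is nonnegative and has expectation at most $\zeta D/4$. So it is at most $\zeta D/2$ with conditional probability at least $1/2$. Since the list is coarse, this event has a subevent $E$ of probability at least $e^{-o(D)}$ on which the list is a fixed hypergraph $G'$. ∎

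### Local estimation

*Proof of Lemma 3.3.* Write $\nu=\nu_{G'}(w\wedge\Lambda)$ and $\gamma=\zeta/3$. On the box $0\le x_e\le\Lambda$, consider the concave function
$$\Psi(x)=|x|-\frac1{2\gamma}\sum_v\big(\ell_x(v)-w_v\wedge\Lambda\big)_+^2.$$
By trimming and the inequality $s-s^2/(2\gamma)\le\gamma/2$,
$$\nu\le\max\Psi\le\nu+\gamma|V|/2.$$

The gradient of $\Psi$ is Lipschitz with constant $C=t\Delta/\gamma$. Run projected gradient ascent from 0 with step $1/C$. After $r$ steps, the value is within $C\|x^*\|^2/(2r)$ of the maximum, where $x^*$ is a maximizer (Beck & Teboulle, 2009, Theorem 3.1). Since $\|x^*\|^2\le\Lambda^2\Delta|V|$, a constant number $r$ of steps gives a point $x^{(r)}$ with
$$|\Psi(x^{(r)})-\nu|\le\gamma|V|.$$

In one step, the value at an edge is updated using only the weights of its vertices and the values at the edges that meet it. Dividing each term $x_e$ equally among the vertices of $e$, we can therefore write
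$$\Psi(x^{(r)})=\sum_vg_v(w).$$
Here $g_v$ is a continuous function of the truncated weights within distance $r+1$ of $v$. Up to a renaming of its arguments, it belongs to a finite set of functions that depends only on $t,\Delta,\Lambda,\zeta$. Each of these extends continuously to a finite power of $[0,\infty]$.

Every continuous function on such a power is a uniform limit of expectations of bounded functions of the corresponding Poisson counts. To see this, note that sums of products of one-variable functions are dense, and that the counts are independent. So it suffices to consider one variable.

Constants are available. We must show that the functions $e^{-\delta w}w^j$, $j\ge0$, span a dense subspace of $C_0[0,\infty)$. If a finite signed measure annihilates them, then its Laplace transform and all its derivatives vanish at $\delta$. The transform is analytic in the right half-plane, so it is zero, and so is the measure. Density follows from the Hahn–Banach theorem.

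Consequently, there are uniformly bounded functions $Y_v$ of the counts within distance $r+1$ of $v$ such that $|\mathrm EY_v-g_v(w)|\le\gamma$ for all $w$. Put $Y=\sum_vY_v$. Then $|\mathrm EY-\nu|\le2\gamma|V|$.

Each count affects only a bounded number of the terms $Y_v$. By the bounded differences inequality,
$$\Pr\big[\,|Y-\mathrm EY|>\gamma|V|\,\big]\le2e^{-c|V|}$$
for a constant $c>0$. Since $3\gamma=\zeta$, the lemma follows. ∎
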